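# A Sharp Gap Below the Most Difficult Two-Player Repeated Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite two-player repeated win-lose coordination games (WLC-games) without surely losing choices, played with protocols that cannot use the names of the choices or of the players. Kuusisto and Rönnholm proved that the optimal expected coordination time of such a game is always below 3, and that choice matching games approach this bound. We determine exactly how far the bound drops when choice matching games are set aside. Every other game, whatever its size, has optimal expected coordination time below an explicit algebraic number $\tau\approx 2.919375$, and no smaller constant has this property.

The lower bound comes from games in which the players try to pick disjoint six-card hands from the same thirteen-card suit. In these games each choice coordinates with exactly seven choices of the other player. We show that this number is forced: apart from choice matching games, only 7-regular games come arbitrarily close to $\tau$.

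## 1 Introduction

In a repeated two-player *win-lose coordination game* (WLC-game), the players choose simultaneously, round after round, until their choices form a winning pair. They see the whole history, but they share no names for the choices or for themselves. In the *choice matching game* $\mathsf{CM}_m$ they must pick the same one of $m$ indistinguishable objects. We measure the difficulty of a game by its optimal *expected coordination time* (ECT).

Kuusisto and Rönnholm [6] showed that a single protocol, *wait-or-move* (WM), gives an ECT below 3 in every two-player game. After a failed first round, each player repeatedly tosses a coin to decide between repeating her own first choice and answering that of her partner. They also showed that the optimal ECT of $\mathsf{CM}_m$ is $3-\frac2m$ for $m\notin\{3,5\}$. Hence the constant 3 cannot be lowered.

Now suppose that every choice in $\mathsf{CM}_m$ is replaced by two identical twins. Random play succeeds exactly as often as before. However, a player who decides to wait can now do so in two visibly different ways. If both players wait, but in different ways, the round is lost but the symmetry between them is broken, and they can win the next round with certainty. We ask how much of this advantage remains in the least favourable game that is not a choice matching game.

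**Our contributions.** We show that a constant advantage always remains, and we compute it exactly. The algebraic number $\tau\approx2.919375$ below is given by a short recursion (Definition 4.1).

**Theorem.** *The supremum of the optimal ECTs of two-player WLC-games other than choice matching games is $\tau$, and it is not attained. Every such game whose optimal ECT is sufficiently close to $\tau$ is 7-regular, and all its choices are structurally equivalent.*

The table gives more detail. A game is *transitive* if all its choices are structurally equivalent. The first row is from [6].

| Two-player games | Optimal ECT |
|---|---|
| $\mathsf{CM}_m$ with $m\notin\{3,5\}$ | $3-\frac2m$ |
| not transitive | at most $\frac52$ |
| transitive, degree $2,\dots,6$ | at most $2.91937<\tau$ |
| transitive, degree $7$ | below $\tau$, with supremum $\tau$ |
| transitive, degree at least $8$ | at most a constant smaller than $\tau$ |

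In particular $\mathsf{CM}_{25}$, whose optimal ECT is $2.92$, is harder than every two-player game outside the choice matching family, however large. The same is false for $\mathsf{CM}_{24}$.

**Related work.** The idea that players without a common language can use asymmetric histories as focal points goes back to Crawford and Haller [3]. Blume [1] describes partial languages by symmetry groups. WLC-games and structural protocols are studied in [4], and their repeated form in [5].

The closest work is [6], with full proofs in [7]. There $\mathsf{CM}_m$ is shown to be the unique hardest game of size $m$ when $m\ne3$. For large $m$, the proof bounds all other games of that size by $3-\frac2m-\frac2{m^2}$, which tends to 3. We know of no earlier bound for these games that stays away from 3. A finer analysis of WM cannot give one (Remark 5.5).

Two ingredients of our argument have precursors in [6]. Our formula (Q) extends their formula (E) from choice matching to arbitrary games. Also, the value of their exceptional 3-choice game solves equations of the same type as our equation (2).

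**Techniques used.** As long as the players are symmetric, an optimal round minimizes a quadratic form over a simplex, in the manner of Motzkin and Straus [8]. For the upper bound we follow the players as they single out one choice, then two adjacent choices, and then a growing star.

A high degree allows a large star, while a low degree makes the second neighbours of a choice useful. The degree 7 arises from the balance between these two effects.

For the lower bound we use disjoint copies of a classical graph, the middle levels graph of the 13-cube, also called a doubled Odd graph [2]. We verify a system of quadratic inequalities that constrains all protocols at once.

## 2 Preliminaries

We use the model of [6], restricted to two players.

**Definition 2.1.** A **WLC-game** $G=(C_1,C_2,W_G)$ consists of disjoint finite non-empty sets of **choices** $C_1,C_2$ and a set $W_G\subseteq C_1\times C_2$ of **winning profiles**. Every choice must occur in some winning profile. The **size** of $G$ is $\max\{|C_1|,|C_2|\}$, and its **density** is $p=|W_G|/(|C_1||C_2|)$.

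We regard $G$ as a bipartite graph whose edges are the winning profiles. The **choice matching games** are the 1-regular games, and $\mathsf{CM}_m$ is the one of size $m$.

**Definition 2.2.** A **stage** is a game together with the finite sequence of profiles played so far. It is **initial** if the sequence is empty. It is **final** if the last profile is winning, and then the play stops. A **successor** of a stage extends it by one round.

A **renaming** between stages of equal length is an isomorphism of the game graphs that either preserves or exchanges the two players' choice sets, and that maps the pair played in each round to the pair played in the same round. A renaming from $S$ to itself that exchanges the players is a **swap**. A stage that has a swap is **symmetric**.

Two choices are **structurally equivalent** in $S$ if some renaming from $S$ to itself maps one to the other. A game is **transitive** if all choices of both players are structurally equivalent in the initial stage.

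**Definition 2.3.** A **protocol** assigns to each non-final stage a probability distribution on $C_1$ and one on $C_2$, from which the players sample independently. All protocols are required to be **structural**, meaning that renamings preserve the assigned probabilities.

We write $T(S)$ for the infimum, over all protocols, of the expected number of further rounds needed from $S$. Thus $T(S)=0$ for final $S$. The **optimal ECT** of $G$, written $T(G)$, is the value of $T$ at the initial stage.

A **move** at $S$ is a pair of distributions that is invariant under the renamings of $S$. A protocol amounts to selecting a move at one stage of each renaming type. A stage determines the renaming types of all earlier stages of its play, so protocols for different types of successors can be combined freely. Hence, for non-final $S$,

$$T(S)=1+\inf_{\text{moves at }S}\ \mathbb E\,[T(S')],\tag{1}$$

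where $S'$ is the resulting successor.

We need the following result only for Corollary 6.3.

**Theorem 2.4** ([6]). *$T(\mathsf{CM}_m)=3-\frac2m$ for $m\notin\{3,5\}$, while $T(\mathsf{CM}_3)=\frac53$ and $T(\mathsf{CM}_5)=\frac73$.*

## 3 Symmetric Stages of Repeated WLC-Games

It is convenient to count only the rounds that fail. Put $U(S)=T(S)-1$ if $S$ is non-final, and $U(S)=0$ if $S$ is final. The first lemma records the wait-or-move and focal point arguments of [3, 6].

**Lemma 3.1.** *If $S$ is not initial, then $U(S)\le1$. If moreover $S$ is not symmetric, then $U(S)=0$.*

*Proof.* Assume that $S$ is non-final. In every round, let each player repeat her first choice with probability $\frac12$, and otherwise pick a uniformly random neighbour of her partner's first choice. Each round succeeds with probability at least $\frac12$, so $T(S)\le2$.

If $S$ has no swap, there is a move in which one player repeats her first choice and the other picks a uniformly random neighbour of it. This move wins at once. ∎

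Let $S$ be non-final, and let $\Lambda$ be a group of renamings of $S$ that contains a swap. We call its orbits **$\Lambda$-classes**. When $\Lambda$ is the group of all renamings of $S$, we simply call them **classes**.

A $\Lambda$-class $K$ contains equally many choices of each player. This number is its **size** $\|K\|$. Define:

- $D(K,L)$ is the probability of winning when player 1 chooses uniformly from $K\cap C_1$ and player 2 chooses uniformly from $L\cap C_2$.
- $R(K)$ is the expected value of $U$ at the successor when both players choose uniformly from their own choices in $K$.

Since $\Lambda$ contains a swap, $D(K,L)=D(L,K)$. All choices in $K$ have the same number of neighbours in $L$, and $D(K,L)$ is that number divided by $\|L\|$. We call $K$ and $L$ **adjacent** if $D(K,L)>0$.

For a probability vector $x$ on the $\Lambda$-classes, put

$$Q(x)=1-\sum_{K,L}D(K,L)\,x_Kx_L+\sum_KR(K)\,x_K^2,\tag{Q}$$

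where the first sum is over ordered pairs.

**Lemma 3.2.** *$U(S)\ge\min_xQ(x)$, with equality if $\Lambda$ is the group of all renamings of $S$.*

*Proof.* Every move is $\Lambda$-invariant. It is therefore described by a vector $x$: each player selects $K$ with probability $x_K$ and then chooses uniformly within $K$. For the full group, every $x$ describes a move.

By (1), $U(S)$ is the infimum, over all moves, of the failure probability plus $\mathbb E[U(S')]$. The failure probability is $1-\sum D(K,L)x_Kx_L$. The successors in which both players select the same $\Lambda$-class contribute $\sum R(K)x_K^2$ to $\mathbb E[U(S')]$, and the others contribute a non-negative amount.

A swap of a successor is a swap of $S$ that exchanges the two new choices. For the full group, these other successors are therefore not symmetric, and they contribute zero by Lemma 3.1. ∎

**Proposition 3.3.** *If $G$ is not transitive, then $T(G)\le\frac52$.*

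*Proof.* If the initial stage is not symmetric, then neither is any successor, and $T(G)\le2$. Otherwise there are at least two classes. Giving weight $\frac12$ to each of two classes and using $R\le1$, we get $Q\le\frac32$. ∎

Call a stage **live** if it is symmetric and neither initial nor final. By Lemma 3.1, $U$ vanishes on all successors that are not live.

**Definition 3.4.** An **anchor** of a live stage is a class of size 1. Its **width** is the number of classes adjacent to it.

**Lemma 3.5.** *Let $S$ be a live stage of a $d$-regular game. Every played pair is an anchor of $S$. Moreover, each anchor $P$ has the following properties.*

1. *The classes $K$ adjacent to $P$ satisfy $D(P,K)=1$, and their sizes sum to $d$.*
2. *If $P$ is adjacent to itself, then $U(S)=0$.*
3. *In every live successor, $P$ is an anchor of at least the same width. The width increases if both new choices lie in one class of size greater than 1 adjacent to $P$.*

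*Proof.* Renamings of $S$ preserve each played pair, and a swap exchanges its two members. So played pairs are anchors.

Let $P=\{a,b\}$ with $b\in C_2$. The sets $K\cap C_1$, for $K$ adjacent to $P$, partition the neighbourhood of $b$. This gives (1). In (2), the move that plays $P$ wins at once. For (3), the classes of a successor refine those of $S$, and the new pair forms a class of its own. ∎

## 4 Protocols for Games of Degree at Least Two

In this section we bound $U$ on the live stages of regular games. We first define the constants involved. The parameter $r$ is the largest number of leaves in the stars that the players will use.

**Definition 4.1.** For an integer $r\ge3$, define numbers $u_j=u_j^{(r)}\in(0,1)$ for $0\le j\le r$ by $u_r=u_{r-1}$ and

$$u_j^2+u_j-1=\Big(\frac j{u_j}+\frac1{u_{j+1}}\Big)^{-1}\qquad(j=0\ \text{ or }\ 2\le j\le r-1),\tag{2}$$

$$2u_1^2-1=u_2(1-u_1).\tag{3}$$

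We set $\tau=2+u_0^{(7)}$.

**Lemma 4.2.** *These numbers are uniquely determined and satisfy $u_0>u_1>\dots>u_{r-1}$. Moreover, $u_0^{(8)}<u_0^{(7)}$.*

*Proof.* For $n\ge3$, let $\rho_n\in(0,1)$ solve $u+1-\frac1u=\frac1n$. The sequence $\rho_n$ is strictly decreasing, and (2) gives $u_{r-1}=\rho_r$. The remaining equations say that $f_j(u_j,u_{j+1})=0$, where

$$f_j(u,v)=u+1-\frac1u-\frac v{jv+u}\quad(j\ne1),\qquad f_1(u,v)=2u^2-1-v(1-u).$$

On $(0,1)^2$, each $f_j$ is strictly increasing in $u$ and strictly decreasing in $v$. It is negative for $u$ near 0 and positive for $u$ near 1. Thus $u_j$ is a well-defined, strictly increasing function of $u_{j+1}$.

Suppose that $2\le j\le r-2$ and $u_{j+1}\le\rho_{j+2}$. Then

$$f_j(u_{j+1},u_{j+1})<0<f_j(\rho_{j+1},u_{j+1}),$$

so $u_{j+1}<u_j<\rho_{j+1}$. By downward induction this holds for all such $j$, and $u_2\le\rho_3<\frac34$.

Next, $f_1(u_2,u_2)=3u_2^2-u_2-1<0$ and $f_0(u_1,u_1)=u_1-1/u_1<0$. Hence $u_0>u_1>u_2$.

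Finally, $u_6^{(8)}<\rho_7=u_6^{(7)}$, and this strict inequality propagates down to index 0. ∎

For $r=7$ we have $u_6=(\sqrt{58}-3)/7$. The following values are correct to within $10^{-6}$. They can be checked from right to left by evaluating the sign of $f_j$ at the ends of the error intervals.

| $u_0$ | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $u_6=u_7$ |
|---|---|---|---|---|---|---|
| 0.919375 | 0.764626 | 0.719311 | 0.692533 | 0.676840 | 0.666574 | 0.659396 |

Equations (2) and (3) are chosen to make two identities true. Both are verified by expanding the squares.

**The star identity.** Let $j=0$ or $2\le j\le r-1$. Put $u=u_j$ and $g=1-u$. Let $c_1=\dots=c_j=u_j$ and $c_{j+1}=u_{j+1}$. By (2), the number $\beta=(\sum_i1/c_i)^{-1}$ equals $u^2+u-1$. For real $x,y_1,\dots,y_{j+1}$ with $Y=\sum_i y_i$, we have

$$g(x+Y)^2-2xY+ux^2+\sum_ic_iy_i^2=(x-uY)^2+\sum_ic_i\Big(y_i-\frac{\beta Y}{c_i}\Big)^2.\tag{4}$$

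Both sides vanish at the **star weights** $x=\frac u{1+u}$ and $y_i=\frac\beta{c_i(1+u)}$. These are positive and sum to 1.

**The path identity.** Put $g=1-u_1$. By (3), for real $s,t,t',s'$ we have

$$\begin{aligned}&g(s+t+t'+s')^2-2(st+tt'+t's')+u_1(t^2+t'^2)+u_2(s^2+s'^2)\\&\quad=\frac{\big(g(t+t')-(1-2g)(s+s')\big)^2}{2g}+\frac{(1+u_1)(t-t')^2-2(t-t')(s-s')+u_2(s-s')^2}2.\end{aligned}\tag{5}$$

Both sides vanish at the **path weights** $t=t'=\frac{1-2g}{2u_1}$ and $s=s'=\frac g{2u_1}$. These sum to 1, and they are positive because (3) gives $u_1>1/\sqrt2$.

We now treat the three phases of play in reverse order. Throughout, we use the equality in Lemma 3.2 and the fact that omitting terms $D(K,L)x_Kx_L$ can only increase $Q$.

**Lemma 4.3.** *Let $G$ be $d$-regular, let $3\le r\le d$, and let $2\le j\le r-1$. If a live stage $S$ has an anchor of width at least $j+1$, then $U(S)\le u_j^{(r)}$.*

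*Proof.* We use downward induction on $j$. Suppose that the supremum of $U$ over these stages is $u_j+\eta$ with $\eta>0$. It is finite by Lemma 3.1.

Take such a stage $S$ with $U(S)>u_j$, and let $P$ be an anchor of width at least $j+1$. Then $P$ is not adjacent to itself. Choose distinct classes $K_1,\dots,K_{j+1}$ adjacent to $P$. By Lemma 3.5(3), $R\le u_j+\eta$ on every class.

If $j<r-1$, then $P$ has width exactly $j+1$, since otherwise induction gives $U(S)\le u_{j+1}<u_j$. As $j+1<d$, one of the adjacent classes, say $K_{j+1}$, has size greater than 1. Lemma 3.5(3) and induction then give $R(K_{j+1})\le u_{j+1}$. If $j=r-1$, then $u_{j+1}=u_j$. So in both cases $R(K_{j+1})\le u_{j+1}+\eta$.

Put the star weights on $P,K_1,\dots,K_{j+1}$. By (4),

$$U(S)\le u_j+q\eta,$$

where $q<1$ is the sum of the squares of the star weights. Since $q$ does not depend on $S$, this contradicts the definition of $\eta$. ∎

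**Lemma 4.4.** *Let $G$ be $d$-regular with $d\ge2$, and let $S$ be a live stage with distinct adjacent anchors $P$ and $P'$. Then $U(S)\le\frac56$. If $3\le r\le d$, then $U(S)\le u_1^{(r)}$.*

*Proof.* We may assume that neither anchor is adjacent to itself. As $d\ge2$, there are classes $K,K'\notin\{P,P'\}$ adjacent to $P$ and $P'$, respectively.

If $K=K'$, then equal weights on $P,P',K$ give $U(S)\le1-\frac23+\frac13=\frac23$, which is below both bounds. Otherwise $K,P,P',K'$ form a path with $D=1$ along each edge. The weights $\frac16,\frac13,\frac13,\frac16$ and the bound $R\le1$ give $U(S)\le\frac56$.

For the second claim, suppose that the supremum of $U$ over the stages in question is $u_1+\eta$ with $\eta>0$. Take such a stage with $U(S)>u_1$, so that we have a path as above. By Lemma 4.3, both anchors have width exactly 2. Hence $K$ and $K'$ have size $d-1>1$.

Lemmas 3.5(3) and 4.3 now give $R(K),R(K')\le u_2$ and $R(P),R(P')\le u_1+\eta$. With the path weights, (5) yields $U(S)\le u_1+q\eta$ for a constant $q<1$. This is again a contradiction. ∎

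**Proposition 4.5.** *Let $S$ be a live stage of a $d$-regular game.*

1. *If $3\le r\le d$, then $U(S)\le u_0^{(r)}$.*
2. *If $2\le d\le6$, then $U(S)\le0.91937<u_0^{(7)}$.*

*Proof.* Let $\xi$ be the supremum of $U$ over the live stages of the game, and let $\gamma$ be any bound supplied by Lemma 4.4. In a live stage $S$, let $P$ be the pair played in the first round, and let $K$ be a class adjacent to $P$. The first round failed, so $K\ne P$.

If both players choose from $K$, then any live successor has two distinct adjacent anchors. Therefore $R(K)\le\gamma$. Also $R(P)\le\xi$.

For (1), take $\gamma=u_1$ and put the star weights for $j=0$ on $P$ and $K$. By (4), $U(S)\le u_0+x^2(\xi-u_0)$, where $x=u_0/(1+u_0)<1$. Taking the supremum over $S$ gives $\xi\le u_0$.

For (2) we also use second neighbours. A choice in $K$ has only one neighbour in $P$, so $K$ is adjacent to some class $L\ne P$. Moreover $D(K,L)\ge1/\|K\|\ge1/d$. Let $(x,y,z)$ be a probability vector with $x\ge\gamma y$. We claim that

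$$U(S)\le1-2xy-\frac{2yz}d+\xi x^2+\gamma y^2+z^2.\tag{6}$$

If $L\ne K$, this follows by putting the weights $x,y,z$ on $P,K,L$. If $L=K$, put the weights $x$ and $y+z$ on $P$ and $K$. The resulting bound, minus the right side of (6), equals

$$2z(\gamma y-x)-\frac{y^2+z^2}d-(1-\gamma)z^2\le0.$$

So (6) holds in both cases. Taking the supremum over $S$, we obtain

$$\xi\le\frac{1-2xy-2yz/d+\gamma y^2+z^2}{1-x^2}.$$

For $d=2$, take $\gamma=\frac56$ and $(x,y,z)=(0.42,\,0.48,\,0.1)$. Then $\xi\le0.7508/0.8236<0.912$.

For $3\le d\le6$, take $\gamma=u_1^{(3)}$. Since $u_2^{(3)}=(\sqrt{10}-1)/3$, equation (3) gives $\gamma<0.76472$. With $(x,y,z)=(0.476,\,0.518,\,0.006)$ we get

$$\xi\le\frac{0.711057}{0.773424}<0.91937.\qquad∎$$

## 5 Expected Coordination Times in Disjoint Hand Games

In this section we show that Proposition 4.5(1) is exact for $d=r=7$. From now on, $u_j$ means $u_j^{(7)}$.

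**Definition 5.1.** A **hand** is a 6-element subset of the set $\{1,\dots,13\}$ of **cards**. In the **disjoint hand game** $\mathsf{DH}_k$, where $k\ge2$, each player chooses one of $k$ **suits** and a hand. The players win if their suits are equal and their hands are disjoint.

This game has size $1716k$ and is 7-regular. It is transitive, since we may exchange the players, permute the suits, and permute the cards separately within each suit.

Let $\sigma$ be the map that exchanges the players, exchanges suits 1 and 2, and leaves hands unchanged. Call a non-initial stage **mirrored** if every played pair has the form $\{c,\sigma c\}$ with $c$ in suit 1. Mirrored stages are live.

For a mirrored stage $S$, let $M$ be the set of hands played so far, and define

$$\ell(S)=\ell(M)=\begin{cases}u_j&\text{if $M$ consists of a hand $X$ and $j$ hands disjoint from $X$ }(0\le j\le7),\\[2pt]\frac12&\text{otherwise.}\end{cases}$$

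Note that $\frac12\le\ell\le u_0$. We will prove that $U(S)\ge\ell(S)$.

Let $H$ be the subgraph formed by both players' choices in suit 1. Let $\Pi$ be the group of card permutations that preserve each hand in $M$. Let $\Lambda$ be the group of renamings of $S$ generated by

- the swap $\sigma$,
- the group $\Pi$ acting in suit 1 alone, and
- all permutations of the suits $3,\dots,k$ and of the cards within these suits.

Conjugating by $\sigma$, we see that $\Lambda$ also contains $\Pi$ acting in suit 2 alone.

Each $\Pi$-orbit $O$ on $H$ gives a $\Lambda$-class $O\cup\sigma O$ of size $|O|$, which we identify with $O$. Then $D(O,O')$ is the edge density between $O$ and $O'$ in $H$. In particular,

$$D(O,O)=0\qquad\text{and}\qquad D(O,O')\le\frac7{\max\{|O|,|O'|\}}.\tag{7}$$

If $k>2$, there is one further $\Lambda$-class $F$, consisting of the remaining suits. It is adjacent only to itself, and $D(F,F)\le7/1716$.

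Put $\ell(O)=\ell(M\cup\{X'\})$, where $X'$ is the hand of any choice in $O$. Put $\ell(F)=0$.

If both players select the $\Lambda$-class of $O$, they play a pair $\{c,\sigma c'\}$ with $c,c'\in O$. Applying a suitable element of $\Pi$ in suit 2 renames this successor to a mirrored stage, whose $\ell$-value is $\ell(O)$.

**Lemma 5.2.** *Let $S$ be mirrored, and let $g=1-\ell(S)$. For every non-negative vector $x$ on the $\Lambda$-classes,*

$$\Phi(x):=g\Big(\sum_Kx_K\Big)^2-\sum_{K,L}D(K,L)x_Kx_L+\sum_K\ell(K)x_K^2\ \ge\ 0.$$

*Proof.* In each case below we partition the $\Lambda$-classes into *blocks*, so that $D(K,L)\le g$ whenever $K$ and $L$ lie in different blocks. The terms of $\Phi$ that involve two blocks are then non-negative. It therefore suffices to check vectors supported on a single block.

Since $g>0.08>7/1716$, a block with just one member needs no further checking. The class $F$ always forms such a block.

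**Case 1: $\ell(S)=\frac12$.** Put all orbits on $H$ into one block. Each orbit lies on one side of the bipartite graph $H$. If the two sides have total weights $s$ and $t$, then

$$\sum_{K,L} D(K,L)x_Kx_L\le2st\le\tfrac12(s+t)^2.$$

Hence $\Phi\ge0$.

*Coordinates for the remaining cases.* Now $M$ consists of a hand $X$ and the hands $\overline X\setminus\{v\}$ for $v\in J$. Here $\overline X$ is the complement of $X$, and $J\subseteq\overline X$ has $j$ elements. Thus $\Pi=\mathrm{Sym}(X)\times\mathrm{Sym}(\overline X\setminus J)$.

Replace each hand of player 2 by its complement. Then $H$ becomes the inclusion graph on the sets of 6 or 7 cards. Write each vertex as $(X\setminus A)\cup B$, where $A\subseteq X$, $B\subseteq\overline X$ and $|B|-|A|\in\{0,1\}$. Its **level** is $|A|+|B|\in\{0,\dots,13\}$. We use three facts.

- The orbit of a vertex is determined by its level and by $B\cap J$.
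- Edges join consecutive levels. Going up from an even level adds a card to $B$, and going up from an odd level adds a card to $A$.
- Complementation is an automorphism of $H$ that commutes with $\Pi$ and preserves the underlying hands. It thus preserves $D$ and $\ell$. It sends level $i$ to level $13-i$.

By the last fact, a block on levels 11–13 needs no separate treatment if it is the complement of a block on levels 0–2.

**Case 2: $j=0$.** The orbits are the levels. Their sizes are $1,7,42,126,315,525,700$, followed by the same numbers in reverse order. Take levels 0–2 as one block, levels 11–13 as another, and every other level as a block of its own. Between blocks, (7) gives $D\le7/126<g$.

Let $x,y,z$ be the weights of levels $0,1,2$. The densities between these consecutive levels are $1$ and $\frac17$. The first two $\ell$-values are $u_0$ and $u_1$. Put $e=x-u_0y$. By (4),

$$\begin{aligned}\Phi&\ge e^2+2g(x+y)z+gz^2-\tfrac27yz\\&=(e+gz)^2+gu_0z^2+2\big(1-u_0^2-\tfrac17\big)yz.\end{aligned}$$

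This is non-negative because $1-u_0^2>0.154>\frac17$. (The last inequality would fail with $\frac16$ in place of $\frac17$.)

**Case 3: $j=1$.** Let $J=\{v\}$. On levels 3–10 we have $1\le|A|\le5$ and $2\le|B|\le5$, so every orbit there has at least $6\cdot6=36$ elements. The orbit on level 2 with $v\notin B$ also has 36 elements.

The other four orbits on levels 0–2 form the following path, with density 1 along each edge and no other adjacencies among them:

$$(\text{level }1,\ v\notin B)\ -\ (\text{level }0)\ -\ (\text{level }1,\ v\in B)\ -\ (\text{level }2,\ v\in B).$$

Their $\ell$-values are $u_2,u_1,u_1,u_2$. For the last one, note that both $X$ and the new hand are disjoint from $\overline X\setminus\{v\}$.

Take this path and its complement as blocks, and every other orbit as a block of its own. Between blocks, $D\le7/36<0.23<g$. On the path, $\Phi$ is the left side of (5). It is non-negative because $(1+u_1)u_2>1$.

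**Case 4: $j\ge2$.** Outside levels 0 and 1 (and their complements) we will only use $\ell\ge\frac12$. The cases $j=6$ and $j=7$ have the same orbits, the same $g$, and the same $\ell$-values on levels 0 and 1. So we may assume that $2\le j\le6$. Put $u=u_j$, so that $g>0.28$.

Take levels 0–2 and levels 11–13 as two blocks. For $n=1,\dots,4$, pair each orbit on level $2n+1$ with the orbit on level $2n+2$ that has the same $B\cap J$. These pairs are the remaining blocks.

An edge between different blocks joins levels $2n$ and $2n+1$ for some $1\le n\le5$, and it preserves $A$. Within an orbit on these levels, $A$ is uniformly distributed over $\binom6n\ge6$ sets. Hence $D\le\frac16<g$ between blocks.

Within a paired block, an edge requires the $n$-set $A$ of the lower vertex to be contained in the $(n+1)$-set of the upper one. Thus $D\le(n+1)/\binom6n\le\frac13$. With weights $s$ and $t$ on the pair, we get $\Phi\ge\frac12(s^2+t^2)-\frac23st\ge0$.

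It remains to check the block of levels 0–2. Let $x$ be the weight of level 0, whose $\ell$-value is $u$. Level 1 has $j+1$ orbits, with weights $y_i$. Their $\ell$-values are the numbers $c_i$ of the star identity. Level 2 also has $j+1$ orbits, with weights $z_i$. Within the block, the $i$th of these is adjacent only to the $i$th orbit on level 1.

Put $Y=\sum y_i$ and $Z=\sum z_i$. Put $e=x-uY$ and $e_i=y_i-\beta Y/c_i$, so that $\sum e_i=0$. By (4),

$$\begin{aligned}\Phi&\ge e^2+\sum c_ie_i^2+2g(x+Y)Z+gZ^2-2\sum y_iz_i+\tfrac12\sum z_i^2\\&=(e+gZ)^2+\sum c_ie_i^2+2\sum z_i\big((1-u^2)Y-y_i\big)+guZ^2+\tfrac12\sum z_i^2.\end{aligned}\tag{8}$$

Let $c=\min_ic_i=u_{j+1}$. Set $\theta=\frac45$ if $j=2$, and $\theta=\frac23$ if $j\ge3$. The table of constants gives

$$\theta\Big(1-\frac\beta c\Big)\ge u^2,\qquad\frac{\theta^2}c\cdot\frac j{j+1}\le0.7,\qquad gu\ge0.2.\tag{9}$$

Indeed, for $j=2$ we have $\beta/c<0.35$, $u^2<0.52$ and $c>0.69$. For $j\ge3$ we have $\beta/c<0.27$, $u^2<0.48$ and $c>0.659$. In all cases $0.65<u<0.72$.

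Since $y_i\le Y$ and $\theta\le1$, the first inequality in (9) yields

$$(1-u^2)Y-y_i\ \ge\ \theta(Y-y_i)-\theta\Big(1-\frac\beta{c_i}\Big)Y\ =\ -\theta e_i.$$

Let $\bar z=Z/(j+1)$. Using $\sum e_i=0$ and $Z^2\ge\sum z_i^2$, we obtain from (8) that

$$\begin{aligned}\Phi&\ge c\sum e_i^2-2\theta\sum e_i(z_i-\bar z)+0.7\sum z_i^2\\&\ge0.7\sum z_i^2-\frac{\theta^2}c\sum(z_i-\bar z)^2.\end{aligned}$$

Finally,

$$\sum(z_i-\bar z)^2=\sum z_i^2-\frac{Z^2}{j+1}\le\frac j{j+1}\sum z_i^2.$$

The second inequality in (9) now gives $\Phi\ge0$. ∎

**Proposition 5.3.** *Every mirrored stage $S$ satisfies $U(S)\ge\ell(S)$.*

*Proof.* Let $\delta$ be the supremum of $\ell-U$ over the mirrored stages, and suppose that $\delta>0$. Take a mirrored stage $S$ with $U(S)<\ell(S)$. By the description of its successors, $R(O)\ge\ell(O)-\delta$ for every orbit $O$. Also $R(F)\ge0=\ell(F)$.

Let $x$ minimize $Q$ for the group $\Lambda$, and put $q=\sum_{K\ne F}x_K^2$. Lemmas 3.2 and 5.2 give

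$$U(S)\ge Q(x)\ge\ell(S)+\Phi(x)-\delta q\ge\ell(S)-\delta q.$$

Since $D(O,O)=0$ and $D\le1$, we also have $Q(x)\ge q$. Hence $q\le U(S)<u_0$, and so $\ell(S)-U(S)\le u_0\delta$. Taking the supremum gives $\delta\le u_0\delta$, which is impossible. ∎

**Theorem 5.4.** *For every $k\ge2$, we have $T(\mathsf{DH}_k)>\tau-\frac1k$.*

*Proof.* By transitivity, the first move is uniform. It fails with probability $1-\frac7{1716k}$.

With probability $1-\frac1k$, the players choose different suits. Permuting suits and cards then renames the stage to a mirrored one with $|M|=1$. There $U\ge u_0$ by Proposition 5.3. Thus

$$T(\mathsf{DH}_k)\ge2-\frac7{1716k}+\Big(1-\frac1k\Big)u_0>\tau-\frac1k.\qquad∎$$

**Remark 5.5.** If the suits differ in the first round of $\mathsf{DH}_k$, then WM succeeds with probability exactly $\frac12$ in each later round. Its ECT in $\mathsf{DH}_k$ is therefore at least $3-\frac2k$. So WM itself does not stay away from 3 outside the choice matching games.

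## 6 The Most Difficult Two-Player WLC-Games After Choice Matching

We now combine the upper and lower bounds.

**Theorem 6.1.** *Let $G$ be a two-player WLC-game of density $p$ that is not a choice matching game. Then*

$$T(G)\le\max\Big\{\tfrac52,\ \tau-(\tau-1)p\Big\}<\tau.$$

*The supremum of $T(G)$ over all such games is $\tau$. Among those of size at most $m$, the greatest optimal ECT is $\tau-\Theta(1/m)$ as $m\to\infty$.*

*Proof.* By Proposition 3.3, we may assume that $G$ is transitive. It is then $d$-regular for some $d\ge2$. Proposition 4.5 gives $U\le u_0$ on all live stages: use part (2) if $d\le6$, and part (1) with $r=7$ if $d\ge7$. After a uniform first move, we get

$$T(G)\le1+(1-p)(1+u_0)=\tau-(\tau-1)p.$$

Theorem 5.4 shows that the supremum is $\tau$. For the last claim, a game of size at most $m$ has $p\ge1/m$, while $\mathsf{DH}_k$ with $k=\lfloor m/1716\rfloor$ has size at most $m$. ∎

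**Theorem 6.2.** *There is an $\varepsilon>0$ such that every two-player WLC-game $G$ with $T(G)>\tau-\varepsilon$ is either a choice matching game or a transitive 7-regular game.*

*Proof.* A game that is not transitive has $T(G)\le\frac52$. By Proposition 4.5, a transitive game of degree $d$ has $T(G)\le2.91937$ if $2\le d\le6$, and $T(G)\le2+u_0^{(8)}$ if $d\ge8$. All three constants are smaller than $\tau$, the last by Lemma 4.2. ∎

**Corollary 6.3.** *The two-player WLC-games with optimal ECT at least $\tau$ are exactly the games $\mathsf{CM}_m$ with $m\ge25$. The two largest accumulation points of the set of optimal ECTs of two-player WLC-games are $3$ and $\tau$.*

*Proof.* We have $3-\frac2{24}<\tau<3-\frac2{25}$, so the first claim follows from Theorems 2.4 and 6.1. The values $3-\frac2m$ accumulate only at 3. The values $T(\mathsf{DH}_k)$ converge to $\tau$ and are strictly below it. ∎

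## 7 Conclusion

For two-player WLC-games other than choice matching games, the bound 3 on the optimal ECT can be lowered to $\tau\approx2.919375$ and no further. Among these games, only transitive 7-regular ones approach the new bound.

Our extremal games are disconnected, and the lower bound relies on the players starting in different components. We leave open the best constant for connected games, as well as the exact suprema for the degrees 2 to 6.
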